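# On Truncated Ballots, No Deterministic, House Monotone, Coherent Method with Later-No-Harm/Help Guarantees Two Seats to a 99% Solid Coalition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A limit is established on the proportionality of house monotone and coherent voting methods that keep the later-no-harm and later-no-help properties of Single Transferable Vote. Methods are deterministic and defined for any finite set of candidates. Ballots may be truncated, and coherence is required for truncated ballots too. For every such method, every number of seats N, and every share below 100%, there is an election in which a solid coalition with more than that share of the ballots, and at least two candidates, wins at most one seat. This is best possible, since one seat can be guaranteed at the Droop quota. With m candidates, the Droop quota must be multiplied by a factor linear in m before proportionality holds, the same order as for an alphabetical list. The constant depends on the method, and a bound of order m log log m / log m holds with an absolute constant. In contrast, a factor of 4 is achieved if coherence is dropped, or if only the reordering of later preferences is protected.

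## Section I: Introduction

Single Transferable Vote (STV) moves votes in two ways. The surplus of an elected candidate is transferred, so that a large party can win several seats. The votes of an excluded candidate are transferred, so that a party is not punished for dividing its first preferences. Neither transfer takes place until the candidate's fate is settled. Voters can therefore be promised that marking a later preference will neither harm nor help an earlier one (Woodall 1994). Phragmén's ordered method, adopted in Sweden to distribute seats within parties, makes the same promise but has only the first kind of transfer (Janson 2016).

STV suffers from the ranked ballot forms of the Alabama and New State paradoxes. Hyman (2025) asked for a method that avoids both, that is, a house monotone and coherent method, and that is also Droop proportional. His top-down Phragmén method keeps only a weakened promise about later preferences. The first M positions are unaffected by changes made below *all* of the first M winners.

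This paper determines how much proportionality can survive if the full promise is restored. When ballots may be truncated, very little does. The results, for deterministic methods defined on all finite elections, are these.

1. A house monotone, coherent method with later-no-harm/help must fail at one of the two kinds of transfer (Claim 5). As a consequence, no share of the vote below 100% guarantees a solid coalition two seats, however many seats there are (Claim 6).
2. For each such method, the factor by which the Droop quota must be raised is linear in the number of candidates m (Claim 6). It is at least $(1/6-o(1))\,m\ln\ln m/\ln m$ uniformly over all such methods (Claim 7). Every list, including an alphabetical one, achieves the factor m.
3. A new house monotone method achieves the factor 4 with later-no-harm/help but without coherence. A coherent variant achieves the factor 4 and protects voters who reorder their later preferences (Claims 8–10).

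The lower bounds assume no neutrality, no candidate monotonicity, and no particular style of counting. They do require coherence for truncated ballots, whereas Hyman requires it only when each ballot completely ranks its own group of candidates. If all ballots are complete in that way and voters can only reorder them, the third result applies instead.

In Section II, I define the properties, and in Section III, I describe earlier work. Sections IV and V contain the main argument, and Section VI derives the lower bounds. In Section VII, I present the new method. Section VIII is a summary.

## Section II: Coherence, Later-No-Harm/Help, and the Quota Factor

An **election** consists of a finite set of candidates, drawn from an infinite supply of names, and a finite collection of ballots. Each ballot strictly ranks one or more of the candidates. A **bullet ballot** ranks just one. We write $[u:c]$ for the election consisting of candidate $c$ and $u$ bullet ballots for $c$.

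A **list method** assigns to every election a strict ordering of its candidates, with position 1 the highest. The top N candidates win the N-winners election. List methods are the same thing as deterministic house monotone methods. They may use names to break ties.

If elections $E$ and $G$ have no candidate in common, $E+G$ is the election obtained by pooling their candidates and ballots. A list method is **coherent** if deleting the candidates of $G$ from the list of $E+G$ always gives the list of $E$.

Link two candidates when some ballot ranks both. The connected groups of candidates, with their ballots, are the **components** of the election. Every election is the sum of its components.

Let $E|c$ be the election obtained by deleting everything after $c$ from every ballot that ranks $c$. A list method satisfies **later-no-harm/help** if every candidate $c$ has the same position in $E$ as in $E|c$. Equivalently, for every N, adding a preference to the end of a ballot does not change whether a candidate already on that ballot wins. These are Woodall's two conditions. They imply the weaker **reordering** version (Lieberman and Jones 2026), which requires only that the position of $c$ be unchanged when the candidates ranked after $c$ on a ballot are permuted.

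A **solid coalition** for a set of candidates $T$ is a collection of ballots that each begin with all the members of $T$, in any order. Suppose it contains $w$ of the $V$ ballots. For $1\le K\le |T|$, let $p$ be the position of the $K$th highest member of $T$ in the list. Call

$$\frac{p\,w}{K\,V}$$

the coalition's **ratio** for $K$. The **quota factor** $\alpha(m)$ of a method is the supremum of these ratios over all elections with at most $m$ candidates.

A coalition with more than $K\alpha(m)V/(N+1)$ ballots thus wins at least $K$ of $N$ seats, and no smaller multiplier works for all N. **Droop proportionality** is the case $\alpha(m)=1$. Every list method has $1\le\alpha(m)\le m$.

## Section III: Earlier Work on Proportional Lists

Coherence comes from the theory of apportionment (Balinski and Young 2001), and its ranked ballot form is taken from Hyman (2025). Aziz et al. (2025, Theorem 4.2) proved that running any Droop proportional method bottom-up on complete ballots gives a Droop proportional list. They also gave a top-down Droop proportional list, Solid Coalition Refinement.

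I use their theorem as the benchmark because top-down Phragmén, in its six-step form with designated approval ballots, can miss a Droop quota. Take 47:A>C>B>D, 27:B>A>C>D, 26:D>A>B>C. The method elects A and then B. In the third count C has priority $47/(1+47/74)>26$, so D is excluded despite holding more than a quarter of the first preferences. Nothing below depends on that method.

Two familiar list methods are coherent and satisfy later-no-harm/help, when ties are broken by a fixed order of names.

* **Phragmén's ordered method** fills the list from the top. Each ballot supports its highest unelected candidate, and the candidate with the highest Phragmén priority is elected. It transfers surpluses but never excludes (Janson 2016).
* The **Instant Runoff order** fills the list from the bottom, in the order of Instant Runoff exclusions. It excludes but never transfers a surplus.

The Instant Runoff order gives one seat to every solid coalition with more than $V/(N+1)$ ballots. The coalition's last remaining candidate holds all those ballots, and so cannot have the fewest votes while more than N candidates remain. One might hope to combine the strengths of these two methods. Claim 5 shows that this cannot be done, even approximately, without losing one of their shared properties.

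Measuring proportionality by the size of coalition needed to guarantee seats follows Janson (2018) and Bardal et al. (2025). The quota factor is the Droop version of the latter's measure. Woodall (1997) proved single-seat impossibility theorems involving later-no-harm and later-no-help, and Lieberman and Jones (2026) tested these properties on particular multiwinner methods. I know of no published bound on the quota factor under them.

Later-no-harm/help for lists resembles impartial rank aggregation, in which nobody can affect their own position (Cembrano, Fischer, and Klimm 2023). Those authors prove impartiality incompatible with unanimity by changing the participants' ballots one after another in list order. Section V uses the same device.

## Section IV: Adding One Candidate to the Ballots

Throughout Sections IV–VI, fix a coherent list method that satisfies later-no-harm/help. "Above" and "below" refer to its lists.

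Later-no-harm/help fixes *how many* candidates are above $c$ when later preferences change. We need to know *which* candidates they are.

**Claim 1.** Suppose $E|c=E'|c$, and $G$ is an election on other candidates. Then the same candidates of $G$ are above $c$ in $E+G$ and in $E'+G$.

**Proof:** By coherence, the number of candidates of $G$ above $c$ is the position of $c$ in $E+G$ minus its position in $E$. Neither position changes when $E$ is replaced by $E'$. By coherence again, these candidates form an initial segment of the list of $G$, so their number determines them. ∎

Call $c$ **steady** in $E$ if the same candidates are above $c$ in $E$ and in $E|c$.

**Claim 2.** Let $E'$ be obtained from $E$ by adding one of its candidates, $z$, to the end of some ballots. Suppose every candidate $c\ne z$ is of at least one of the following types.

(i) $c$ is on all the extended ballots.

(ii) $c$ is steady in $E$, and $c$ and $z$ are in different components of $E'|c$.

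Then the lists of $E$ and $E'$ agree when $z$ is deleted. Moreover, every $c\ne z$ that is steady in $E$ is steady in $E'$.

**Proof:** We first show that any two candidates $b,c\ne z$ are in the same order in $E|c$ as in $E'|c$.

If $c$ is of type (i), these two elections are identical. Otherwise write $E'|c=H'+G$, where $H'$ is the component of $z$, so that $c$ is in $G$. Then $E|c=H+G$, where $H$ is $H'$ without the added preferences for $z$. There are three cases.

* If $b$ is in $G$, coherence gives the result.
* If $b$ is in $H$ and of type (i), then $H|b=H'|b$, and Claim 1 gives the result.
* If $b$ is in $H$ and of type (ii), Claim 1 lets us replace $H$ and $H'$ by $H|b$ and $H'|b$. The election $H'|b+G$ arises from $E'|b$ by deleting preferences, so in it the component of $z$ contains neither $b$ nor $c$. The election $H|b+G$ differs from it only inside that component. Coherence gives the result.

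Now let $\rho(c)$ be the position of $c$ in the list of $E$ after $z$ is deleted. We show that the position of $c$ in $E'$ is $\rho(c)$ or $\rho(c)+1$. For type (i), this holds because $c$ has the same position as in $E$. For type (ii), its position is the same as in $E'|c$. Apart from $z$, the candidates above it there are those above it in $E|c$. By steadiness there are $\rho(c)-1$ of them.

Hence, if $\rho(b)<\rho(c)$, the position of $b$ in $E'$ is at most $\rho(b)+1\le\rho(c)$, which is at most the position of $c$. Positions are distinct, so $b$ is above $c$. This proves the first assertion.

Finally let $c\ne z$ be steady in $E$. Apart from $z$, the same candidates are above $c$ in $E'$, in $E$, in $E|c$, and in $E'|c$. Since $c$ has the same position in $E'$ and $E'|c$, candidate $z$ is also on the same side of $c$ in these two elections. ∎

## Section V: Surplus Transfers Limit Exclusion Transfers

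This section shows that if strong candidates can lift weak ones by passing on their support, then the weak ones cannot overtake the strong ones by pooling their own support.

A **chain** is an election on candidates $c_0,\dots,c_j$, with $j\ge 0$. It consists of one or more **main ballots** $c_0>\dots>c_j$ and any number of bullet ballots. Its **end** is $c_j$.

Let $H_1,\dots,H_k$, with $k\ge2$, be chains on disjoint sets of candidates, with ends $a_1,\dots,a_k$. Let $d_1,\dots,d_k$ be new candidates and $u$ a positive integer. Let $H_i^+$ be the chain obtained from $H_i+[u:d_i]$ by adding $d_i$ to the end of the main ballots.

Write $[k]=\{1,\dots,k\}$. For $U,S\subseteq[k]$ and $0\le r\le k$, form the election $Z(U,S,r)$ from the sum of all the $H_i+[u:d_i]$ by two changes.

* For $i\in U$, add $d_i$ to the end of the main ballots of $H_i$.
* For $i\in S$, continue the $u$ ballots that begin with $d_i$ by $d_1>d_2>\dots>d_r$, skipping $d_i$ itself.

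For example, let $k=3$ and $H_i=[10:a_i]$, with $u=1$. Then $Z(\{2\},\{1,3\},2)$ has the ballots

$$10:a_1,\quad 10:a_2>d_2,\quad 10:a_3,\quad 1:d_1>d_2,\quad 1:d_2,\quad 1:d_3>d_1>d_2 .$$

**Claim 3.** The following hold for all $U$, $S$, and $r$.

(a) For $r\ge1$, the lists of $Z(U,S,r-1)$ and $Z(U,S,r)$ agree when $d_r$ is deleted.

(b) Adding $i$ to $U$, or removing it, does not change which candidates are above $a_i$.

(c) For $i>r$, adding $i$ to $S$ does not change which candidates are above $d_i$.

(d) The order of $a_1,\dots,a_k$ is the same in all these elections.

**Proof:** Start with every ballot cut to its first preference, so that every candidate is steady. Build up the main ballots, one chain and one candidate at a time. At each step, the candidates already on the extended ballots are of type (i). All other candidates, apart from the one being added, lie outside its component and are of type (ii). The added candidate is steady afterwards, because nothing follows it on any ballot. By Claim 2, every candidate is steady in $Z(U,S,0)$.

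Now add $d_1,d_2,\dots$ in turn. When $d_r$ is added, $d_1,\dots,d_{r-1}$ are of type (i). Cutting the ballots after a candidate of $H_i$ confines that candidate's component to the candidates of $H_i$. For $i>r$, cutting after $d_i$ confines the component of $d_i$ to the candidates of $H_i^+$. So, by induction on $r$ and Claim 2, all these candidates are of type (ii) and remain steady, and (a) holds.

In (b), $a_i$ is steady in both elections, and they become identical when cut after $a_i$. The same argument with $d_i$ proves (c).

For (d), part (a) reduces the question to $r=0$, where $S$ has no effect. When $i$ enters or leaves $U$, comparisons with $a_i$ are preserved by (b). Comparisons between the other ends are preserved by coherence. ∎

**Claim 4.** Suppose there is a further candidate $s$ such that, for every $i$,

* $d_i$ is below $s$ in $[u:d_i]+[u:s]$, and
* both $a_i$ and $d_i$ are above $s$ in $H_i^++[u:s]$.

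Let $G$ be an election, sharing no candidate with any $H_i^+$, such that each $a_i$ is below all of $G$ in $H_i+G$. Then there is an election $X$ on $d_1,\dots,d_k$, with $ku$ complete ballots, such that every $d_i$ is below all of $G$ in $X+G$.

**Proof:** By Claim 1, $a_i$ is above $s$ whether or not $d_i$ is on its main ballots. Adding $[u:s]$ to $Z(U,S,0)$ and using coherence therefore gives the following.

(∗) In $Z(U,S,0)$, each $d_j$ with $j\notin U$ is below every $a_i$, and below every $d_i$ with $i\in U$.

Together with Claim 3(b), this shows that $a_i$ is above $d_i$ in $Z(U,S,0)$ for every $U$.

Number the chains so that $d_1$ is the highest of the $d_i$ in $H_1^++\dots+H_k^+$. Note that when $r=1$ it does not matter whether $1\in S$.

*Step 1: In $Z(\emptyset,[k],1)$, candidate $d_1$ is below some $a_i$.*

Begin with $Z(\{2,\dots,k\},\emptyset,1)$. By (∗), $d_1$ is below all the candidates $a_i,d_i$ with $i\ge2$. Visit these candidates from lowest to highest in this initial list. On visiting $d_i$, add $i$ to $S$. On visiting $a_i$, remove $i$ from $U$. Each $d_i$ is visited before $a_i$.

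Suppose $d_1$ is below the candidate $e$ about to be visited, and let $e'$ be the next candidate to be visited after $e$, if there is one. The indices of both are still in $U$. By Claim 3(a) and coherence, they are in their initial order, with $e$ below $e'$. By Claim 3(b) or 3(c), the visit does not change which candidates are above $e$. Afterwards, then, $d_1$ is still below $e$, and so below $e'$.

After the last visit, the election is $Z(\emptyset,[k],1)$. Candidate $d_1$ is below the last candidate visited, which is some $a_i$.

*Step 2: For each $r\ge2$, candidate $d_1$ is above $d_r$ in $Z([k]\setminus\{r\},[k],1)$.*

Begin with $S=\emptyset$. By the numbering, coherence, and (∗), $d_1$ is the highest of the $d_i$ and $d_r$ is the lowest. Visit $d_2,\dots,d_k$ from highest to lowest, adding each index to $S$. Their order among themselves never changes, by Claim 3(a). By Claim 3(c), $d_1$ stays above the candidate being visited, and hence above those still to be visited. The last one is $d_r$.

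*Step 3: For each $r\ge2$, candidate $d_r$ is below some $a_i$ in $Z(\emptyset,[k],r)$.*

We make two observations for sets $U$ that do not contain $r$.

First, $d_1$ and $d_r$ are in the same order in $Z(U,[k],r)$ as in $Z(U,[k],1)$. Adding $d_2,\dots,d_{r-1}$ preserves their order by Claim 3(a). Adding $d_r$ preserves the position of $d_1$, by later-no-harm/help. It also preserves the set of candidates other than $d_r$ above $d_1$, by Claim 3(a). So it cannot move $d_r$ past $d_1$.

Second, if $d_1$ is below $d_r$ in $Z(U,[k],r)$, then it is below every $a_i$ there. Indeed, in $Z(U,[k],1)$ it is below $d_r$, which is below every $a_i$ by (∗) and Claim 3(a). Adding $d_2,\dots,d_r$ preserves the order of $d_1$ and $a_i$.

Now suppose that $d_r$ is above every $a_i$ in $Z(\emptyset,[k],r)$. By Step 1 and Claim 3(a), it is also above $d_1$. Visit the $a_i$ with $i\ne r$ from highest to lowest, adding each index to $U$.

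We show that $d_r$ remains above $d_1$ and above all the ends still to be visited. If this holds just before the visit to $a_i$, the second observation places $a_i$ below $d_r$ and above $d_1$. By Claim 3(b), the same is true after the visit. By Claim 3(d), the ends still to be visited are below $a_i$.

At the finish, $d_r$ is above $d_1$ in $Z([k]\setminus\{r\},[k],r)$. By the first observation, this contradicts Step 2.

*Step 4: Conclusion.*

By Steps 1 and 3 and Claim 3(a), every $d_r$ is below some $a_i$ in

$$Z(\emptyset,[k],k)=X+H_1+\dots+H_k .$$

Here $X$ consists of $ku$ ballots, each ranking all of $d_1,\dots,d_k$. Add $G$ to this election. By coherence, every $a_i$ is below all of $G$, and hence so is every $d_r$. By coherence this remains true when the chains are removed. ∎

## Section VI: The Lower Bounds

**Claim 5: One Kind of Transfer Must Fail.** Every coherent list method with later-no-harm/help has at least one of the following defects.

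**(A) Surpluses are lost.** For all positive integers $W$ and $N$, there is an election with ballots $W:a>d$, $1:d$, and one bullet ballot for each of $N$ other candidates, in which $a$ or $d$ is below all $N$ others.

**(B) Split votes are lost.** There is a fixed $W$ such that, for all $N\ge1$ and $k\ge2$, there is an election with $k$ ballots forming a solid coalition for $k$ candidates, and $W$ bullet ballots for each of $N$ other candidates, in which the $N$ others take the top $N$ positions.

**Proof:** Suppose (A) is false. Then there are $W$ and $N_0$ such that, in every election of the form in (A) with these parameters, both $a$ and $d$ are above the lowest of the $N_0$ others.

Given $N$ and $k$, take $N_0+N+2k$ names. Count the election with one bullet ballot for each. Set aside the top $N_0$ candidates, and call the lowest of them $s$. Then count the election with $W$ bullet ballots for each remaining name. Let $G$ consist of its top $N$ candidates and their ballots.

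Call the last $2k$ names $a_1,\dots,a_k,d_1,\dots,d_k$. Take $H_i=[W:a_i]$, with all $W$ ballots as main ballots, and take $u=1$. By coherence, $d_i$ is below $s$ in $[1:d_i]+[1:s]$, and $a_i$ is below all of $G$ in $H_i+G$. By the choice of $W$ and $N_0$, and coherence, $a_i$ and $d_i$ are above $s$ in $H_i^++[1:s]$. Claim 4 now gives the election $X+G$ required by (B). ∎

Either defect can be avoided by itself. Phragmén's ordered method avoids (A), since for $W\ge2$ it places $a$ and $d$ first and second. The Instant Runoff order avoids (B).

**Claim 6: No Second Seat, and a Linear Quota Factor.** Consider any coherent list method with later-no-harm/help.

(a) For every $N$ and every $\varepsilon>0$, there is an election in which a solid coalition for at least two candidates has more than a fraction $1-\varepsilon$ of the ballots and wins at most one of $N$ seats.

(b) There is a constant $\gamma>0$, depending on the method, such that $\gamma m\le\alpha(m)\le m$ for all $m\ge3$.

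**Proof:** Under (A), the coalition for $\{a,d\}$ has the share $W/(W+N+1)$, which tends to 1 as $W$ grows. It wins at most one of the $N$ seats. Taking $N=m-2$ and $K=2$, we have $p\ge m-1$, so $\alpha(m)\ge(m-1)/2$.

Under (B), the coalition has the share $k/(k+WN)$, which tends to 1 as $k$ grows. It wins none of the $N$ seats. Taking $N=\lfloor m/2\rfloor$, $k=\lceil m/2\rceil$, and $K=1$ gives

$$\alpha(m)\ge\frac{(N+1)k}{k+WN}\ge\frac{m}{2(W+1)} .\qquad ∎$$

The words "at most one" in (a) cannot be replaced by "none", because of the Instant Runoff order.

A method might try to make $\gamma$ small by transferring surpluses very inefficiently, so that $W$ is large. Longer chains show that little is gained in this way.

**Claim 7: A Bound Independent of the Method.** Let $g$ be the least integer $g\ge2$ with $g^{g-1}\ge m$. Every coherent list method with later-no-harm/help has

$$\alpha(m)\ \ge\ \frac{m}{6g}\ =\ \Big(\frac16-o(1)\Big)\frac{m\ln\ln m}{\ln m}.$$

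**Proof:** Since $\alpha(m)\ge1$, we may assume $m>6g$. Put $N=\lfloor m/2\rfloor$, $k=\lceil m/2\rceil$, and $u_t=g^{g-1-t}$ for $t=0,\dots,g-1$.

Take a finite pool of names, large enough for everything that follows. For each $t$ in turn, count the election with $u_t$ bullet ballots for each name in the pool. Let $G_t$ consist of its top $N$ candidates and their ballots, and remove these names from the pool. By coherence, for every name $c$ left at the end and every $t$, candidate $c$ is below all of $G_t$ in $[u_t:c]+G_t$.

Say that a chain $H$ is *under* $G_t$ if its end is below all of $G_t$ in $H+G_t$. The following procedure uses at most $g$ names from the pool. Start with a one-candidate chain $H$ with $u_0$ main ballots, which is under $G_0$. Then, for $t=1,\dots,g-1$:

1. If $H$ is under $G_t$, keep it and go on to the next $t$.
2. Otherwise take a new name $d$, give it $u_t$ bullet ballots, and add it to the main ballots, forming $H^+$. If $H^+$ is under $G_t$, replace $H$ by $H^+$ and go on to the next $t$.
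3. Otherwise stop at $t$.

Run the procedure $(g-1)(k-1)+1$ times, on disjoint sets of names.

Suppose some run never stops. It produces a chain $H$ with $K\le g$ candidates that is under $G_{g-1}$. The election $H+G_{g-1}$ has at most $m$ candidates. It has fewer than $3u_0$ ballots, because $u_1+\dots+u_{g-1}<u_0$ and $N<u_0$. The $u_0$ main ballots are a solid coalition for the $K$ candidates, the lowest of whom has position at least $N+1>m/2$. The ratio exceeds $m/(6g)$.

Otherwise, $k$ of the runs stop at the same $t$. Their chains $H_i$ are under $G_{t-1}$, while neither $H_i$ nor $H_i^+$ is under $G_t$. Let $s$ be the lowest candidate of $G_t$. By coherence and Claim 1, both $a_i$ and $d_i$ are above $s$ in $H_i^++[u_t:s]$. By the construction of $G_t$, candidate $d_i$ is below $s$ in $[u_t:d_i]+[u_t:s]$.

Claim 4 therefore applies with $u=u_t$ and $G=G_{t-1}$. It gives an election on $m$ candidates in which a solid coalition with $ku_t$ of the $(k+gN)u_t$ ballots has nobody in the top $N$. Its ratio for $K=1$ is at least $(N+1)/(g+1)>m/(6g)$. ∎

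## Section VII: The Deadline Count

In this section we show that house monotonicity and later-no-harm/help, without coherence, cost at most a constant factor. The method keeps accounts for many quotas at once, and it fixes a candidate's exact position before reading past that candidate on any ballot. Halving the quota is the standard doubling technique of online algorithms (Chrobak and Kenyon-Mathieu 2006). The placement rule is the classical one for scheduling unit jobs with deadlines. The method is meant to establish a bound, and I do not propose it for practical use.

Let there be $V$ ballots and $m$ candidates. For each **level** $j=1,2,\dots$, define a quota and a deadline by

$$q_j=V/2^j,\qquad \delta_j=\sum_{i=1}^{j}(2^i-1)<2^{j+1}.$$

Each ballot has a separate budget at each level, initially 1. A ballot is **held** by its most preferred unplaced candidate, if it has one. Repeat the following steps while any ballot is held.

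1. Find the least $j$ for which some candidate holds ballots whose level-$j$ budgets total more than $q_j$. Choose the candidate with the largest such total, breaking ties by name.
2. Reduce those level-$j$ budgets proportionally, by $q_j$ in total. Leave the other levels unchanged.
3. Place the candidate in the vacant position with the largest number not exceeding $\min(\delta_j,m)$.

Finally, fill any vacant positions with the remaining candidates in order of name.

Table 1 shows the count for Hyman's first example, 60:A>D>C>B, 51:B>C>D>A, 45:C>A>D>B, 44:D>C>A>B. The quotas are $q_1=100$ and $q_2=50$, and the deadlines are $\delta_1=1$ and $\delta_2=4$.

Table 1: A Deadline Count

| Round | Chosen | Level 1 total | Level 2 total | Level used | Position |
|---|---|---|---|---|---|
| 1 | A | 60 | 60 | 2 | 4 |
| 2 | D | 104 | 54 | 1 | 1 |
| 3 | C | 49 | 99 | 2 | 3 |
| 4 | B | 100 | 100 | 2 | 2 |

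The list is D>B>C>A. It is not exactly Droop proportional, since A's supporters have the ratio $4\cdot60/200=1.2$.

**Claim 8.** The deadline count always produces a list, and it satisfies later-no-harm/help.

**Proof:** Step 1 succeeds because some level not yet used has a quota below 1. Each choice at level $j$ spends $q_j$ and leaves a positive amount, so at most $2^j-1$ choices are made at that level. Hence at most $\delta_j$ choices are made at levels up to $j$. It follows that, for every $n$, at most $n$ chosen candidates have deadlines of $n$ or less.

Suppose step 3 fails, and let $p$ be the smallest vacant position. The current candidate has a deadline less than $p$. So does each occupant of positions $1,\dots,p-1$, since $p$ was vacant when that occupant was placed. This gives $p$ candidates with deadlines of $p-1$ or less, a contradiction.

Nothing after $c$ on a ballot is read until $c$ has been placed, and placed candidates never move. This proves later-no-harm/help. ∎

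**Claim 9.** The deadline count has quota factor at most 4 for every $m$.

**Proof:** The argument adapts the usual proof that STV is Droop proportional. Consider a solid coalition of $w\ge1$ ballots for $T$, and let $K\le|T|$. Let $j\ge1$ be least with $w>Kq_j$. Then $2^{j-1}\le KV/w$, so $\delta_j<4KV/w$. Call a member of $T$ *early* if it is chosen at a level no greater than $j$. It suffices to show that at least $K$ members are early.

Suppose there are only $P<K$. Consider the round that chooses the last member of $T$ that is not early. If $P'$ early members have already been placed, then $P-P'+1$ members of $T$ are unplaced.

Until this round the coalition's ballots have been held only by members of $T$. Their level-$j$ budgets therefore total at least

$$w-P'q_j>(P-P'+1)q_j .$$

So some unplaced member of $T$ holds more than $q_j$ at level $j$. The round then uses a level no greater than $j$, a contradiction. ∎

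Any list method can be run **by components**. Count each component separately. In a component with $V_i$ ballots, give the candidate in position $p$ the D'Hondt quotient $V_i/p$. List all candidates by decreasing quotient, breaking ties between components by the first name in each, in a fixed order of names.

**Claim 10.** A list method run by components is coherent, and its quota factor is no larger than that of the original method. If the original satisfies the reordering version of later-no-harm/help, so does the new method.

**Proof:** Quotients and tie-breaking names depend only on a candidate's own component, which gives coherence.

A solid coalition lies within one component, say with $V_i$ ballots. At most $\sum_l pV_l/V_i=pV/V_i$ candidates have a quotient of at least $V_i/p$. So position $p$ in that component becomes a position at most $pV/V_i$, and the coalition's ratio does not increase.

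Reordering a ballot changes neither the candidate sets of the components nor their numbers of ballots. The overall position of $c$ is then determined by its position within its component. ∎

Running the deadline count by components gives the coherent method announced in Section I.

We can also apply Claim 10 to a bottom-up Droop proportional method, after completing each ballot in order of name. Completion preserves solid coalitions, so the result is coherent and exactly Droop proportional on truncated ballots. Thus coherence for truncated ballots is not by itself an obstacle to proportionality.

## Section VIII: Summary

For deterministic list methods on truncated ballots, coherence alone costs no proportionality, and later-no-harm/help alone costs at most a factor of 4. Together they cost a factor linear in the number of candidates. They also remove every guarantee of a second seat at any fixed share below 100%. Table 2 collects the results.

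Table 2: List Methods on Truncated Ballots

| | **Coherence** | **Later-No-Harm/Help** | **Quota Factor** |
|---|---|---|---|
| **Bottom-up Droop method, by components** | Yes | No | 1 |
| **Deadline count** | No | Yes | At most 4 |
| **Deadline count, by components** | Yes | Reordering only | At most 4 |
| **Every method with both properties** | Yes | Yes | Linear in m |

Three questions remain open here. The factor 4 may not be optimal. The bound that is independent of the method falls short of m by a factor of order $\log m/\log\log m$. Finally, the lower bounds do not cover methods that accept truncated ballots but are coherent only in Hyman's narrower sense.
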